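# Control Space Reduction under Box Constraints: A Sharp Bandwidth Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unconstrained linear-quadratic control problems, a reduced state space of dimension $r$ induces an error-free reduced control space of dimension at most $r$. We ask what a linear control space of dimension $n$ can achieve if its controls must also satisfy $|u|\le1$. For an explicit family of periodic heat control problems with lacunary reduced bases, we answer this exactly as $r\to\infty$. The best such space replaces the projection in the optimality condition by a band-limited function of bandwidth $\frac2\pi\frac{\ln n}{M}$. Here $M$ is the maximum of the unprojected control and is proportional to $\sqrt r$. This gives the limit of the optimal value error. If $\ln n=o(\sqrt r)$, no admissible reduced control approximates the optimal control asymptotically better than zero does, although polynomial dimension suffices when admissibility is ignored. The construction attaining the limit works for every bounded induced control basis. It also gives the exact limit of the worst-case admissible width in the maximum norm, when $M\to\infty$, $M^2=O(r)$ and $\ln r=o(M)$.

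## 1 Introduction

We consider the optimal control problem (OCP)

$$\min J(y,u):=\int_0^T\tfrac12|C(t)y(t)-y_d(t)|_H^2+\tfrac\beta2|u(t)|_U^2\,dt \tag{1a}$$

with $U=L^2(\Omega)$, subject to

$$\partial_ty+A(t)y=Bu,\qquad y(0)=y_0,\qquad |u(t,x)|\le1\ \text{ a.e.} \tag{1b}$$

Project the state equation onto a space $V_r$ of dimension $r$, and let $\bar p^r$ be the reduced optimal adjoint. The optimal control of the state-reduced problem satisfies

$$\bar u=P(\bar v),\qquad \bar v(t):=-\tfrac1\beta\mathcal J_U^{-1}B'\bar p^r(t)\in U_r:=\mathcal J_U^{-1}B'V_r, \tag{2}$$

where $P(z)=\max(-1,\min(z,1))$ acts pointwise and $\mathcal J_U$ is the Riesz map.

Without the constraint, $P$ is absent and $\bar u(t)\in U_r$. Kartmann and Volkwein [1] use this to restrict the optimization to $U_r$ at no loss. They point out that the projection prevents such a construction for constrained problems. One can still choose a larger linear space $W$ and optimize over its admissible elements. Our question is *what becomes of the projection formula (2) when $W$ is the best space of a given dimension $n$.*

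Suppose that $\bar v(t)$ stays in a ball of $U_r$ whose elements are pointwise bounded by $M$. Formally, the answer is that $P$ is replaced by a function $\varphi$ with

$$|\varphi|\le1,\qquad \operatorname{supp}\hat\varphi\subset[-\sigma,\sigma],\qquad \sigma=\frac2\pi\,\frac{\ln n}{M}. \tag{3}$$

As $M\to\infty$ with $\ln r=o(M)$, this bandwidth can be attained for every $U_r$. For an explicit family of heat control problems it cannot be exceeded, even if $W$ is chosen with knowledge of $\bar u$.

Variational discretization [2] keeps the projection and does not discretize the control. Ali and Hinze [3] combine it with reduced bases and note that the usual offline-online decomposition then does not apply directly. Reduced spaces for box-constrained variables are used in [4, 5], and widths with constrained approximants are studied in [6]. We know of no earlier result on the optimal dimension of $W$ in terms of $r$.

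The closest results come from other fields. Superpolynomial rank bounds for bounded operators on $L^1$ that fix a given subspace go back to Figiel, Johnson and Schechtman [7]. The scale $\ln n\approx\sqrt r$ is familiar, up to constants and logarithms, from the quantum communication complexity of the Gap-Hamming problem [9]. The lower bound there rests on Razborov's trace norm method [8]. What we add is the description (3) of all attainable nonlinearities, with its exact constant, and the resulting limits of the errors.

Several tools are borrowed. Random compression of a factorization or of a power series is used in [10, 11]. Riesz products with a parameter, and holomorphic dependence on such a parameter, are classical [12, 13]. So is the central limit theorem for lacunary sums [14]. Our upper and lower bounds match because both use the same conformal map between a disc and a strip.

The contributions are the following.

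- We construct admissible control spaces that attain (3) for every bounded induced basis (Theorem 4). For arbitrary $V_r$, dimension $\exp(c\sqrt r/\varepsilon)$ gives accuracy $\varepsilon$ relative to a given bound on $\bar v$, up to a conditioning factor (Theorem 5).
- For the model family, we prove that exactly the functions in (3) are attainable (Theorem 7). We determine the limit of the best optimal value error and the form of the corresponding controls (Theorem 8).
- We determine the limit of the worst-case admissible width in the maximum norm for $M\to\infty$, $M^2=O(r)$ and $\ln r=o(M)$ (Theorem 11).

Section 2 introduces the reduced problems and the limit quantities. Section 3 contains the constructions, and Section 4 the matching lower bounds.

### 1.1 Setting and notation

Let $\Omega$ be a $\sigma$-finite measure space and $V\subset H\subset V'$ a Gelfand triple. As in [1], $A\in L^\infty(0,T;\mathcal L(V,V'))$ is uniformly coercive, $B\in\mathcal L(U,V')$, $C\in L^\infty(0,T;\mathcal L(H,H))$, $y_d\in L^2(0,T;H)$, $y_0\in H$ and $\beta>0$.

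We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T;U)$, and $|\cdot|_\infty$ for the essential supremum. For a closed subspace $W\subset U$ we set

$$W_{\rm ad}:=\{w\in W:|w|_\infty\le1\},\qquad \mathcal U(W):=\{u\in L^2(0,T;U):u(t)\in W_{\rm ad}\text{ a.e.}\}.$$

Let $e=(e_1,\dots,e_r)$ be an orthonormal basis of $U_r$, padded with zeros if $\dim U_r<r$. Its pointwise Euclidean norm $\varrho(x):=|e(x)|$ satisfies $\int_\Omega\varrho^2\le r$. The closed unit ball of $\mathbb R^r$ is $\mathbb B$. The letter $c$ denotes absolute positive constants that may change from line to line.

## 2 Reduced-order models with control constraints

### 2.1 Control- and state-reduced problem

Galerkin projection onto $V_r$ gives the cost

$$\hat J^r(u)=\tfrac12|Ku-d|^2_{L^2(0,T;H)}+\tfrac\beta2\|u\|^2 .$$

Here $K$ is the reduced linear control-to-observation operator, with norm $|K|$, and $d$ collects $y_d$ and the contribution of $y_0$. Let $\bar u$ and $\bar u^W$ be the unique minimizers of $\hat J^r$ over $\mathcal U(U)$ and $\mathcal U(W)$. We have $\nabla\hat J^r(\bar u)=\beta(\bar u-\bar v)$, and (2) is necessary and sufficient for optimality [15, Chapter 1].

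For $w\in[-1,1]$ and $z\in\mathbb R$ define

$$D(w,z):=(w-z)^2-(Pz-z)^2=(w-Pz)^2+2(w-Pz)(Pz-z). \tag{4}$$

The last term is nonnegative. Moreover, $|\partial_zD|=2|Pz-w|\le4$.

**Lemma 1.** *Every $u\in\mathcal U(U)$ satisfies*

$$\hat J^r(u)-\hat J^r(\bar u)=\frac\beta2\iint D(u,\bar v)+\frac12|K(u-\bar u)|^2_{L^2(0,T;H)},\qquad \|u-\bar u\|^2\le\iint D(u,\bar v),$$

*where the integrals are taken over $(0,T)\times\Omega$.*

*Proof.* Expand the quadratic functional $\hat J^r$ at $\bar u$ and use (2) and (4). ∎

### 2.2 Band-limited projection formulas

For $\sigma\ge0$, let $\mathcal B_\sigma$ consist of the measurable functions $\varphi:\mathbb R\to[-1,1]$ whose distributional Fourier transform, with kernel $e^{-i\omega z}$, is supported in $[-\sigma,\sigma]$. We identify each of them with its entire extension. Then [16, Chapters 6 and 11]

$$|\varphi(\zeta)|\le e^{\sigma|\operatorname{Im}\zeta|}\quad(\zeta\in\mathbb C),\qquad \sup_{\mathbb R}|\varphi^{(k)}|\le\sigma^k\quad(k\ge1). \tag{5}$$

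Conversely, by the Paley–Wiener–Schwartz theorem, an entire function obeying the first bound has its Fourier transform supported in $[-\sigma,\sigma]$ [17, Theorem 7.3.1].

Fix $\lambda>0$ and let $Z$ be a centered Gaussian variable with variance $\lambda^2$. We define

$$E_J(\sigma):=\min_{\varphi\in\mathcal B_\sigma}\mathbb E\,D(\varphi(Z),Z),\qquad E_u(\sigma):=\min_{\varphi\in\mathcal B_\sigma}\mathbb E\,(\varphi(Z)-PZ)^2,\qquad E_\infty(\sigma):=\min_{\varphi\in\mathcal B_\sigma}\sup_{\mathbb R}|\varphi-P|.$$

By (5) and Montel's theorem, the convex set $\mathcal B_\sigma$ is compact under locally uniform convergence. Hence the minima exist. The first functional is strictly convex, and we denote its unique minimizer by $P_\sigma$.

The following lemma is proved in Appendix A.

**Lemma 2.**

a) *For every $\sigma>0$ there is $\varphi\in\mathcal B_\sigma$ with $D(\varphi(z),z)\le c\sigma^{-2}$ for all $z\in\mathbb R$.*

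b) *Up to factors depending only on $\lambda$, we have $E_u(\sigma)\asymp E_J(\sigma)\asymp(1+\sigma)^{-3}$. Up to absolute factors, $E_\infty(\sigma)\asymp(1+\sigma)^{-1}$.*

## 3 Construction of the reduced control spaces

### 3.1 Compression of power series

We use the Johnson–Lindenstrauss lemma [18] in its inner product form. Given $N\ge2$ vectors in a real Hilbert space and $\delta\in(0,1)$, there is a linear map $\Lambda$ into $\mathbb R^n$, with $n\le c\delta^{-2}\ln N$, such that

$$|\Lambda X\cdot\Lambda Y-\langle X,Y\rangle|\le\delta|X||Y|$$

for all $X,Y$ among these vectors. The next lemma adapts the argument of [10, 11].

**Lemma 3.** *Let $\Omega_0\subset\Omega$ have finite measure, let $\xi:\Omega_0\to\mathbb B$ be measurable, and let $\Gamma,\ell\ge1$ and $\eta\in(0,1]$. Let $h(z)=\sum_ka_kz^k$ be an $\ell$-Lipschitz map of $[-1,1]$ into itself with $\sum_k|a_k|\le\Gamma$. Then there are a space $W\subset L^2(\Omega_0)$ and a Borel map $\mathbb B\ni\theta\mapsto w_\theta\in W_{\rm ad}$ such that*

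$$\dim W\le c\,r\,\Gamma^2\eta^{-2}\ln(2\ell/\eta),\qquad |w_\theta-h(\theta\cdot\xi)|_\infty\le\eta .$$

*Proof.* Choose an $\eta/(8\ell)$-net in $\mathbb B$ with at most $(24\ell/\eta)^r$ points. Let $\theta\mapsto\theta^*$ be a Borel nearest-point map onto the net. Then

$$|h(\theta\cdot\xi)-h(\theta^*\cdot\xi^*)|\le\eta/4 .$$

In $\bigoplus_{k\ge0}(\mathbb R^r)^{\otimes k}$ define

$$X(\theta)=\big(\operatorname{sign}(a_k)|a_k|^{1/2}\theta^{\otimes k}\big)_k,\qquad Y(\xi)=\big(|a_k|^{1/2}\xi^{\otimes k}\big)_k .$$

Both vectors have squared norm at most $\Gamma$, and their inner product is $h(\theta\cdot\xi)$. Apply the Johnson–Lindenstrauss lemma with $\delta=\eta/(4\Gamma)$ to the values of $X$ and $Y$ on the net.

Let $W$ be spanned by the components of $x\mapsto\Lambda Y(\xi(x)^*)$. The function $\tilde w_\theta(x)=\Lambda X(\theta^*)\cdot\Lambda Y(\xi(x)^*)$ lies in $W$ and differs from $h(\theta\cdot\xi(x))$ by at most $\eta/2$. Thus $w_\theta=\tilde w_\theta/(1+\eta/2)$ is admissible and has the stated accuracy. ∎

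### 3.2 Bounded bases

The choice $h(z)=\varphi(Mz)$ gives $\Gamma=e^{\sigma M}$ by (5), and hence $\ln\dim W\approx2\sigma M$. A conformal change of variable lowers the factor $2$ to $\pi/2$. For $M\ge1$ set

$$\kappa:=M\tanh(1/M),\qquad g_M(z):=M\operatorname{artanh}(\kappa z/M)\quad(|z|\le M).$$

The Taylor series of $\tanh$ gives $\frac1{5M^2}\le1-\kappa\le\frac1{3M^2}$. In particular, $g_M(z)\to z$ locally uniformly as $M\to\infty$.

The function $g_M$ is odd and increasing, it is convex on $[0,M]$, and $g_M(1)=1$. Therefore $\kappa z\le g_M(z)\le z$ on $[0,1]$, and

$$|P(g_M(z))-Pz|\le\tfrac1{3M^2}\qquad(|z|\le M). \tag{6}$$

**Theorem 4 (Attainable bandwidth).** *Let $\Omega$ have finite measure, $R>0$ and $M\ge1$. Suppose that*

$$|v|_\infty\le M\quad\text{for all }v\in U_r\text{ with }|v|_U\le R. \tag{7}$$

*For every $\varphi\in\mathcal B_\sigma$ there are a space $W\subset U$ and a Borel map $v\mapsto w_v\in W_{\rm ad}$ on this ball such that*

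$$\ln\dim W\le\frac\pi2\sigma M+c\ln\big(2(1+\sigma)rM\big),\qquad |w_v-\varphi(g_M(v))|_\infty\le\frac1M .$$

*Proof.* By (7), $R\varrho\le M$ a.e. Hence the elements of the ball have the form $v=M\theta\cdot\xi$, with $\theta\in\mathbb B$ and $\xi=Re/M\in\mathbb B$. Put

$$h(z):=\varphi\big(M\operatorname{artanh}(\kappa z)\big),$$

so that $h(\theta\cdot\xi)=\varphi(g_M(v))$. This function maps $[-1,1]$ into itself.

The map $\operatorname{artanh}$ sends the unit disc onto the strip $|\operatorname{Im}\zeta|<\pi/4$. By (5), $h$ is holomorphic and bounded by $e^{\pi\sigma M/4}$ for $|z|<1/\kappa$. Cauchy's estimates give $|a_k|\le e^{\pi\sigma M/4}\kappa^k$. Consequently,

$$\sum_k|a_k|\le5M^2e^{\pi\sigma M/4},\qquad \sup_{[-1,1]}|h'|\le\frac{\sigma M\kappa}{1-\kappa^2}\le5\sigma M^3 .$$

Now apply Lemma 3 with $\eta=1/M$. ∎

### 3.3 Arbitrary bases

If we give up the exact constant, assumption (7) can be dropped.

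**Theorem 5.** *Let $V_r$ and $B$ be arbitrary, $R>0$ and $\varepsilon\in(0,1]$. There is a space $W$, depending only on $U_r$, $R$ and $\varepsilon$, with $\dim W\le\exp(c\sqrt r/\varepsilon)$ and the following property. For all data with $|\bar v(t)|_U\le R$ a.e.,*

$$\frac\beta2\|\bar u^W-\bar u\|^2\le\hat J^r(\bar u^W)-\hat J^r(\bar u)\le\frac{\beta+|K|^2}{2}\,\varepsilon^2R^2T .$$

*Proof.* Let $L\ge2$ and choose $k_0$ with $L^2\le2^{k_0}<2L^2$. For $v\in U_r$ with $|v|_U\le R$ we have $|v|\le R\varrho$ pointwise. We define an admissible $w$ separately on level sets of $\varrho$.

On $\{R\varrho\le1\}$ take $w=v$. This needs at most $r$ dimensions and gives $D(w,v)=0$.

On $\{R\varrho>2^{k_0}\}$ take $w=0$. There $D(0,v)\le2|v|\le2R^2\varrho^2/L^2$.

For $1\le k\le k_0$, the set $\{2^{k-1}<R\varrho\le2^k\}$ has finite measure. Put $M=2^k$ and take $\varphi\in\mathcal B_{L/M}$ from Lemma 2 a). By (5), Lemma 3 applies on this set to $\xi=Re/M$ and $h(z)=\varphi(Mz)$, with $\Gamma=e^L$, $\ell=L$ and $\eta=L^{-2}$. The resulting $w$ satisfies

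$$D(w,v)\le D(\varphi(v),v)+(2+2M)\eta\le cM^2/L^2\le4cR^2\varrho^2/L^2 .$$

Let $W$ be the sum of these spaces, with functions extended by zero. Then

$$\ln\dim W\le2L+c\ln(rL),\qquad \int_\Omega D(w,v)\le c\,rR^2/L^2 .$$

Choose $L$ as a sufficiently large absolute multiple of $\sqrt r/\varepsilon$, so that the last bound is at most $\varepsilon^2R^2$. Applying the construction to $v=\bar v(t)$ gives an element of $\mathcal U(W)$. Both inequalities now follow from Lemma 1 and the minimality of $\bar u^W$. ∎

## 4 Lower bounds and exact asymptotics

### 4.1 Model problem

Let $\Omega=\mathbb R/\mathbb Z$, $U=H=L^2(\Omega)$ and $V=H^1(\Omega)$. Take $A=-\partial_x^2+1$, $C=I$, $T=1$ and $y_0=0$, and let $B$ be the embedding. Fix $\beta,\lambda>0$, and let $r=2m$ run through a sequence of even integers tending to infinity. We choose

$$V_r=U_r=\operatorname{span}\{\cos(2\pi r^jx),\ \sin(2\pi r^jx):1\le j\le m\}.$$

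Then $\varrho\equiv\sqrt r$, so (7) holds with $R=\lambda$ and $M=\lambda\sqrt r$. Define the travelling wave

$$v_r(t,x):=\lambda s_r(x-t),\qquad s_r(x):=\frac2{\sqrt r}\sum_{j=1}^m\cos(2\pi r^jx).$$

It satisfies $v_r(t)\in U_r$, $|v_r(t)|_U=\lambda$ and $|v_r(t)|_\infty=M$. With $\chi(t)=\min(1,r(1-t))$, set

$$\bar v=\chi v_r,\qquad \bar p=-\beta\bar v,\qquad \bar u=P(\bar v),\qquad y_d=y(\bar u)+\partial_t\bar p-A'\bar p, \tag{8}$$

where $y(\bar u)$ is the full-order state.

By construction, $\bar p$ solves the full-order adjoint equation with $\bar p(1)=0$. Since $V_r$ is spanned by eigenfunctions of $A$, the reduced state is the orthogonal projection of $y(\bar u)$. So $\bar p$ also solves the reduced adjoint equation. By (2), $\bar u$ is optimal for both the full-order and the state-reduced problem. The state reduction alone therefore causes no error in the control.

The eigenvalues of $A$ on $V_r$ exceed $r^2$, so $|K|\le r^{-2}$ by Young's inequality. Also $\|\bar v-v_r\|\le\lambda/\sqrt r$. Lemma 1 and $|\partial_zD|\le4$ give

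$$\hat J^r(u)-\hat J^r(\bar u)=\tfrac\beta2\big(\|u-v_r\|^2-\|P(v_r)-v_r\|^2\big)+o(1), \tag{9}$$

uniformly in $u\in\mathcal U(U)$.

### 4.2 Characterization of the attainable nonlinearities

We test controls against the Riesz products

$$Q_\rho(x):=\prod_{j=1}^mq_\rho(r^jx),\qquad q_\rho(x):=\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\rho^{|k|}e^{2\pi ikx}.$$

Let $\Psi$ be the set of continuous real functions on $\mathbb R$ of at most exponential growth.

**Lemma 6.**

a) *For complex $|\rho|\le1$, all Fourier coefficients of $Q_\rho$ have modulus at most one. For $\rho\in(-1,1)$, $Q_\rho$ is a probability density.*

b) *For fixed $\zeta\in\mathbb R$, we have $Q_{\tanh(\zeta/\sqrt r)}-e^{\zeta s_r-\zeta^2/2}\to0$ in $L^1(\Omega)$.*

c) *For $\psi\in\Psi$, we have $\iint\psi(v_r)\to\mathbb E\,\psi(Z)$.*

*Proof.* a) Since $2(m-1)<r$, an integer has at most one representation $\sum_jk_jr^j$ with all $|k_j|<m$. Each nonzero Fourier coefficient of $Q_\rho$ is therefore a single product of coefficients of $q_\rho$, and the constant coefficient is one. For $\rho\in(-1,1)$, $q_\rho$ is a Fejér mean of the Poisson kernel and hence nonnegative.

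b) For $\rho=\tanh(\zeta/\sqrt r)$ we have, uniformly in $x$,

$$q_\rho(x)=1+\frac{2\zeta}{\sqrt r}\cos2\pi x+\frac{2\zeta^2}r\cos4\pi x+O(r^{-3/2}),$$

$$\ln q_\rho(x)=\frac{2\zeta}{\sqrt r}\cos2\pi x+\frac{\zeta^2}r(\cos4\pi x-1)+O(r^{-3/2}).$$

Summing over the $m=r/2$ factors gives

$$Q_\rho=\exp\big(\zeta s_r-\zeta^2/2+\delta_r\big),\qquad \delta_r(x)=\frac{\zeta^2s_r(2x)}{2\sqrt r}+O(r^{-1/2}).$$

Since $|s_r|_\infty=\sqrt r$ and $|s_r|_U=1$, the functions $\delta_r$ are uniformly bounded and tend to zero in $L^2$. Their boundedness and $\int Q_\rho=1$ show that $\int e^{\zeta s_r}$ is bounded in $r$ for every real $\zeta$. Using this with $2\zeta$, the Cauchy–Schwarz inequality gives $\int e^{\zeta s_r}|e^{\delta_r}-1|\to0$.

c) By a) and b), $\int e^{\zeta s_r}\to e^{\zeta^2/2}$ for all real $\zeta$. Thus $v_r$ converges in distribution to $Z$. The bounded exponential moments make $\psi(v_r)$ uniformly integrable. ∎

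In the next two theorems, $n_r$ are positive integers with

$$\frac{\ln n_r}{\sqrt r}\to\tau\in[0,\infty),\qquad \sigma:=\frac{2\tau}{\pi\lambda}=\lim_{r\to\infty}\frac2\pi\frac{\ln n_r}M. \tag{10}$$

**Theorem 7 (Bandwidth law).** *Consider the model problem and assume (10).*

a) *Let $\dim W_r\le n_r$ and $u_r\in\mathcal U(W_r)$. Every subsequence has a further subsequence along which, for some $\varphi\in\mathcal B_\sigma$,*

$$\langle u_r,\psi(v_r)\rangle\to\mathbb E[\varphi(Z)\psi(Z)]\qquad\text{for all }\psi\in\Psi. \tag{11}$$

b) *Conversely, for every $\varphi\in\mathcal B_\sigma$ there are spaces with $\dim W_r\le n_r$ and controls $u_r\in\mathcal U(W_r)$ such that $\|u_r-\varphi(v_r)\|\to0$.*

*Proof.* a) After rescaling the arguments of $\varphi$ and $\psi$, we may assume $\lambda=1$. Let $\gamma$ be the standard Gaussian density.

Let $\mu_r$ and $\nu_r$ be the images under $v_r$ of the measures $dx\,dt$ and $u_r\,dx\,dt$. The measures $\mu_r\pm\nu_r$ are nonnegative and tight, and their sum tends to $2\gamma\,dz$ by Lemma 6 c). Along a subsequence, $\nu_r$ therefore converges weakly to $\varphi\gamma\,dz$ for a measurable $\varphi$ with $|\varphi|\le1$. Uniform integrability gives (11). It remains to show that $\varphi$ is band-limited.

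On the strip $|\operatorname{Im}\zeta|\le\pi\sqrt r/4$ we have $|\tanh(\zeta/\sqrt r)|\le1$. There we define the holomorphic function

$$G_r(\zeta):=\iint u_r(t,x)\,Q_{\tanh(\zeta/\sqrt r)}(x-t)\,dx\,dt .$$

For real $\zeta$, the box constraint and Lemma 6 a) give $|G_r(\zeta)|\le1$.

For complex $\zeta$ we use the dimension of $W_r$. Write $u_r(t,x)=\sum_i\alpha_i(t)w_i(x)$ with an orthonormal basis $(w_i)$ of $W_r$, and expand $Q_\rho$ in its Fourier series. Lemma 6 a), Parseval's identity and the Cauchy–Schwarz inequality give, on the whole strip,

$$|G_r(\zeta)|\le\sum_i\sum_{k\in\mathbb Z}|\hat\alpha_i(k)|\,|\hat w_i(-k)|\le\sum_i|\alpha_i|_{L^2(0,1)}\le\sqrt{n_r}\,\|u_r\|\le\sqrt{n_r}.$$

The three-lines theorem, applied to the upper and lower halves of the strip, yields

$$|G_r(\zeta)|\le\exp\Big(\frac{2\ln n_r}{\pi\sqrt r}\,|\operatorname{Im}\zeta|\Big). \tag{12}$$

For real $\zeta$, Lemma 6 b) and (11) show that

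$$G_r(\zeta)\to\int_{\mathbb R}\varphi(z)e^{\zeta z-\zeta^2/2}\gamma(z)\,dz=(\varphi*\gamma)(\zeta).$$

The strips exhaust $\mathbb C$. By (12) and Vitali's theorem, $\varphi*\gamma$ extends to an entire function bounded by $e^{\sigma|\operatorname{Im}\zeta|}$. Its Fourier transform $e^{-\omega^2/2}\hat\varphi$ is therefore supported in $[-\sigma,\sigma]$. The Gaussian factor has no zeros, so $\varphi\in\mathcal B_\sigma$.

b) If $\sigma=0$, then $\varphi$ is constant and the constant functions serve as $W_r$. Otherwise fix $a\in(0,1)$ and apply Theorem 4 to $\varphi(a\,\cdot)\in\mathcal B_{a\sigma}$ with $M=\lambda\sqrt r$. For large $r$,

$$\ln\dim W_r\le a\tau\sqrt r+O(\ln r)\le\ln n_r .$$

Set $u_r(t)=w_{v_r(t)}$. Since $g_M(z)\to z$ locally uniformly and $\varphi$ is bounded, Lemma 6 c) gives

$$\|u_r-\varphi(v_r)\|^2\to\mathbb E(\varphi(aZ)-\varphi(Z))^2 .$$

This limit tends to zero as $a\uparrow1$. A diagonal choice of $a$ completes the proof. ∎

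### 4.3 Error in the optimal value and in the optimal control

**Theorem 8 (Exact limit of the reduction error).** *Consider the model problem and assume (10).*

a) *The smallest possible optimal value error converges:*

$$\inf_{\dim W\le n_r}\big(\hat J^r(\bar u^W)-\hat J^r(\bar u)\big)\to\frac\beta2E_J(\sigma).$$

b) *If spaces with $\dim W_r\le n_r$ attain this limit, then $\|\bar u^{W_r}-P_\sigma(\bar v)\|\to0$.*

c) *For arbitrary spaces with $\dim W_r\le n_r$ and arbitrary $u_r\in\mathcal U(W_r)$,*

$$\liminf_{r\to\infty}\|u_r-\bar u\|^2\ge E_u(\sigma)>0 .$$

*For $\tau=0$, this lower bound equals $\lim\|\bar u\|^2$.*

*Proof.* Let $u_r\in\mathcal U(W_r)$ and pass to a subsequence as in Theorem 7 a). For $\psi\in\Psi$, (11) and Lemma 6 c) give

$$\langle u_r-\varphi(v_r),\varphi(v_r)-\psi(v_r)\rangle\to0 .$$

Hence

$$\|u_r-\psi(v_r)\|^2=\|u_r-\varphi(v_r)\|^2+\mathbb E(\varphi(Z)-\psi(Z))^2+o(1). \tag{13}$$

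Take $\psi(z)=z$ and insert the result into (9):

$$\hat J^r(u_r)-\hat J^r(\bar u)=\frac\beta2\Big(\|u_r-\varphi(v_r)\|^2+\mathbb E\,D(\varphi(Z),Z)\Big)+o(1). \tag{14}$$

Every subsequence has a further subsequence satisfying (14), which proves the lower bound in a). The upper bound follows from (9) and Theorem 7 b) with $\varphi=P_\sigma$.

For b), take $u_r=\bar u^{W_r}$. Then (14) forces $\varphi=P_\sigma$, by uniqueness of the minimizer, and $\|u_r-P_\sigma(v_r)\|\to0$. The limit function does not depend on the subsequence, so this holds for the whole sequence. We may replace $v_r$ by $\bar v$, because $P_\sigma$ is Lipschitz.

For c), take $\psi=P$ in (13), and use $\|\bar u-P(v_r)\|\to0$ and Lemma 2 b). Finally, $\mathcal B_0$ consists of constants and $\mathbb E\,PZ=0$. Thus $E_u(0)=\mathbb E(PZ)^2=\lim\|\bar u\|^2$. ∎

**Remark 9 (The role of admissibility).** Given $\varepsilon>0$, choose a polynomial $q$ with $\mathbb E(q(Z)-PZ)^2<\varepsilon^2$. By Lemma 6 c), $\|q(v_r)-\bar u\|<\varepsilon$ for large $r$. The functions $q(v_r(t))$ lie in a fixed space of dimension at most $(r+1)^{\deg q}$. Proper orthogonal decomposition of $\bar u$ thus reaches every fixed accuracy with a rank polynomial in $r$. By Theorem 8 c), the admissible elements of that same space are asymptotically no closer to $\bar u$ than zero is. The singular values of the optimal control do not reveal this loss.

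**Remark 10 (Scope of the model).** Theorem 8 is asymptotic and uses highly oscillatory bases. It does not predict the behavior of a few smooth modes.

The targets in (8) are unbounded as $r\to\infty$. For this fixed equation that is unavoidable. Bounded targets give adjoints bounded in $L^2(0,T;H^1)$, and then piecewise constant controls converge uniformly in $r$.

Bounded targets are possible if the equation is convection-dominated. Take

$$T=2,\qquad \chi(t)=\min(1,2-t),\qquad A=-\nu\partial_x^2+\partial_x+1,\qquad \nu=(2\pi r^m)^{-2}.$$

The space $V_r$ is invariant under $A$ and $A'$, so (8) again defines the optimal control. Since $(\partial_t+\partial_x)v_r=0$, we get $|y_d(t)|_H\le1+3\beta\lambda$. On $(0,1)$ we have $\bar u=P(v_r)$. Therefore Theorem 8 c) remains valid with norms taken over $(0,1)$.

### 4.4 Worst-case width

In the maximum norm, the model spaces are asymptotically the worst ones. Define

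$$d(n,r,M):=\sup\ \inf_{\dim W\le n}\ \sup_{v\in U_r,\ |v|_U\le R}\ \inf_{w\in W_{\rm ad}}|w-P(v)|_\infty .$$

The first supremum runs over all finite measure spaces $\Omega$, all $U_r\subset L^2(\Omega)$ of dimension at most $r$, and all $R$ satisfying (7). By (2), the functions $P(v)$ include the values $\bar u(t)$ of all state-reduced optimal controls with $|\bar v(t)|_U\le R$.

**Theorem 11 (Worst-case admissible width).** *Along any sequence with $M\to\infty$, $M^2=O(r)$, $\ln r=o(M)$ and $\frac2\pi\frac{\ln n}M\to\sigma\in[0,\infty)$, we have*

$$d(n,r,M)\to E_\infty(\sigma).$$

*Proof.* We begin with the upper bound. If $\sigma=0$, then $W=\{0\}$ gives $d\le1=E_\infty(0)$. Otherwise, let $\varphi$ attain $E_\infty(\sigma)$ and fix $a\in(0,1)$. Since $\ln r=o(M)$, Theorem 4 applied to $\varphi(a\,\cdot)$ eventually gives a space of dimension at most $n$. By (6) and $|P(az)-Pz|\le1-a$,

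$$|w_v-P(v)|_\infty\le\frac1M+E_\infty(\sigma)+(1-a)+\frac1{3M^2}.$$

Let $M\to\infty$ and then $a\uparrow1$.

For the lower bound, fix $\lambda$ with $M^2/\lambda^2\le r$ along the sequence. Let $r'$ be the largest even integer not exceeding $M^2/\lambda^2$. The model space $U_{r'}$ with $R=\lambda$ competes in the supremum, and (10) holds for $r'$ with the given $\sigma$.

Let $\delta>\liminf d(n,r,M)$. Along a subsequence there are spaces $W$ of dimension at most $n$ such that every $P(v_{r'}(t))$ has distance less than $\delta$ from $W_{\rm ad}$ in $L^\infty$. The curve $t\mapsto P(v_{r'}(t))$ is continuous from $[0,1]$ into $L^\infty$. By compactness, there is a control $u\in\mathcal U(W)$, piecewise constant in time, with $|u-P(v_{r'})|\le\delta$ a.e.

Theorem 7 a) and Lemma 6 c) now give $\varphi\in\mathcal B_\sigma$ with

$$\big|\mathbb E[(\varphi(Z)-PZ)\psi(Z)]\big|\le\delta\,\mathbb E|\psi(Z)|\qquad\text{for all }\psi\in\Psi .$$

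The Gaussian density is positive and $\varphi-P$ is continuous. Hence $|\varphi-P|\le\delta$ on $\mathbb R$, and $E_\infty(\sigma)\le\delta$. ∎

## 5 Conclusion

Under box constraints, the error-free reduction of [1] gives way to a trade-off between dimension and bandwidth. Asymptotically, a linear control space of dimension $n$ resolves the projection formula up to the frequency $\frac2\pi\frac{\ln n}M$. This is exact for the optimal value in the model family, and for the worst-case width in the regime of Theorem 11.

For a small fixed accuracy $\varepsilon$ in the sense of Theorem 5, the worst-case dimension is $\exp(\Theta(\sqrt r))$. We have not determined how the worst case in $L^2$ depends on $\varepsilon$. Theorems 5 and 8 and Lemma 2 place the coefficient of $\sqrt r$ between the orders $\varepsilon^{-2/3}$ and $\varepsilon^{-1}$.

The lower bounds concern controls that are admissible and lie in a linear space. They do not apply to methods that keep the projection [2, 3] or evaluate it only at sample points, as is done for Lipschitz nonlinearities in [19].

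## Appendix A. Proof of Lemma 2

*Upper bounds.* Fix an even, nonnegative Schwartz function $k$ with integral one and $\operatorname{supp}\hat k\subset[-1,1]$. For $\sigma>0$ set $\varphi=P*(\sigma k(\sigma\,\cdot))\in\mathcal B_\sigma$. We have $Pz=\frac12(|z+1|-|z-1|)$ and

$$0\le(|\cdot|*k)(z)-|z|=2\int_{|z|}^\infty(y-|z|)k(y)\,dy\le c(1+|z|)^{-3}.$$

Let $\delta(z)$ be the distance from $z$ to $\{-1,1\}$. By scaling, (4) and $|Pz-z|\le\delta(z)$,

$$|\varphi(z)-Pz|\le\frac{c}{\sigma(1+\sigma\delta(z))^3},\qquad D(\varphi(z),z)\le\frac{c}{\sigma^2(1+\sigma\delta(z))^2}.$$

This proves a) and $E_\infty(\sigma)\le c/\sigma$. Integrating against the density of $Z$ gives $E_u(\sigma)\le E_J(\sigma)\le c\lambda^{-1}\sigma^{-3}$. For $\sigma\le1$, use $\varphi=0$.

*Lower bounds.* Fix a real, even Schwartz function $b$ with $b(0)=1$ and $\operatorname{supp}\hat b\subset\{2\le|\omega|\le3\}$. Put $\psi(z)=b''(\sigma(z-1))$. For every $\varphi\in\mathcal B_\sigma$, the Fourier supports of $\varphi$ and $\psi$ are disjoint, so $\int\varphi\psi=0$. Integrating by parts twice gives, for large $\sigma$,

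$$\Big|\int_{\mathbb R}(\varphi-P)\psi\Big|=\frac{|1-b(2\sigma)|}{\sigma^2}\ge\frac1{2\sigma^2}.$$

Since $|\psi|_{L^1}=c/\sigma$, we obtain $E_\infty(\sigma)\ge1/(c\sigma)$.

Moreover, $|\varphi-P|\le2$, $|\psi|_{L^2}=c\sigma^{-1/2}$ and $\int_{|z-1|>1}|\psi|=O(\sigma^{-3})$. Hence $|\varphi-P|^2_{L^2(0,2)}\ge1/(c\sigma^3)$ for large $\sigma$. The density of $Z$ is bounded below on $(0,2)$, which gives the lower bound for $E_u$, and hence for $E_J$.

All three functions are nonincreasing in $\sigma$, so the lower bounds extend to all $\sigma\ge0$. ∎
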